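# A Square-Root Law for Differentially Private Data Acquisition in Markets of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a buyer who trains a linear classifier on data from privacy-sensitive sellers. She pays each seller on arrival and knows only that between $\xi m$ and $m$ sellers will come. We prove that every truthful mechanism, with any private learner, obeys a square-root law: its inverse loss is asymptotically at most a constant times the sum of the square roots of its expected payments. We then construct an online mechanism that attains the same constant at all horizons at once, without knowing the distribution of privacy sensitivities. This determines the optimal large-market competitive ratios exactly, for excess logistic risk and for misclassification on separable data. The ratio is $\sqrt{1+\frac14\ln(1/\xi)}$ under a budget. For loss plus payments it is $1$ at $\xi=1$ and grows as $(16/81)^{1/3}\xi^{-1/9}$.

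## I. Introduction

Training a model on personal records exposes their owners to a loss of privacy, for which they may demand compensation. Anjarlekar, Etesami and Srikant [1] model this for logistic regression. Sellers report their privacy sensitivities and receive individual differential privacy guarantees and payments. The buyer minimizes a weighted sum of test loss and payments.

In the online version of their market [1, Sec. V], [2], each seller is paid on arrival, and possibly only a fraction $\xi$ of the $m$ anticipated sellers appear. For example, a hospital recruiting patients may not know when recruitment will stop. High early prices are wasted if it runs long, and low early prices leave too little data if it ends soon.

The mechanism of [1] offers every seller the same menu, computed from $m$ and the distribution of sensitivities. The proof of [1, Thm. V.1] bounds a proxy for the buyer's objective by $O(m^{-1/4}/\xi)$. Experiments there suggest that the online and offline values of the proxy merge when $\xi=1$. The case of an unknown distribution is left open.

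We determine how far these results can be improved, for the true loss and over all learners. One obstacle is that the best learner under heterogeneous privacy guarantees is not known. We show that it affects a large market through a single number $\omega$. If $t_i$ is the payment to seller $i$ and $f_0$ is the density of sensitivities at zero, then

$$\text{loss}\times\sum_i\sqrt{\mathbb E\,t_i}\;\ge\;(1-o(1))\sqrt{\omega/f_0},\tag{1}$$

and an online mechanism can approach equality at every horizon. Since $\omega$ cancels from competitive ratios, these can be found exactly.

### A. Contributions and Organization

- In Section II, we define $\omega$ through a functional of the privacy guarantees that scales exactly under subsampling.
- In Section III, we establish (1) for every truthful mechanism that sets its guarantees before seeing the data, whether offline or online.
- In Section IV, we match (1) with an online mechanism that sets guarantees from the ranks of the reports and needs no prior.
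- In Section V, we derive the optimal competitive ratios. When $\xi=1$, online arrival and an unknown prior together cost only a factor $1+o(1)$, which answers the question left open in [1]. When $\xi$ is small, any fixed menu is polynomially worse than optimal.

Section VI concludes, and Section VII contains the proofs.

### B. Related Work

**Differentially Private Learning:** Minimax rates under heterogeneous privacy are known for mean estimation [4], [7]. Homogeneous guarantees for large-margin classifiers are studied in [8]. We need only a crude private learner, for which we use the exponential mechanism [9] and a leave-one-out argument in the spirit of [11]. Padding a dataset with uninformative records is a standard device in privacy lower bounds [10]. Here it also drives the upper bound.

**Mechanism Design and Online Algorithms:** Markets for differential privacy originate with [3]. Fallah et al. [4] design offline Bayesian mechanisms for a mean, using Myerson's payment identity [12]. Chen and Zheng [5] give a constant-competitive prior-free mechanism for non-private mean estimation with a known horizon.

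Balseiro, Kroer and Kumar [6] study resource allocation with the horizon in a known window, and prove a logarithmic loss using rewards $x^r$. Once (1) is known to be tight, our budget problem becomes their example with $r=1/2$. We therefore claim no novelty for that final calculation, which goes back to Hardy's inequality [16]. Our contribution is the exact reduction of the privacy market to such a problem.

## II. Learning under Heterogeneous Differential Privacy

### A. Differential Privacy and the Learning Problems

A record is a pair $(x,y)$ with $x\in\mathbb R^n$, $\|x\|\le1$ and $y=\pm1$. We call $\bot=(0,+1)$ the *blank* record.

**Definition II.1.** For $e\in[0,\infty)^N$, a learner $A$ on $N$ records is *$e$-private* if $\mathbb P[A(D)\in V]\le \exp(e_j)\,\mathbb P[A(D')\in V]$ for all events $V$, all $j$, and all $D,D'$ that differ only in position $j$.

We fix one of the following two problems, together with its parameters.

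- **(L) Logistic regression.** The data distribution $P$ is arbitrary, and the model satisfies $\|w\|\le\beta$. The loss $\mathcal L(P,w)$ is $\mathbb E_P\ln(1+\exp(-yw^Tx))$ minus its minimum over this ball.
- **(S) Separable classification.** Some unit vector $w^*$ satisfies $yw^{*T}x\ge\rho$ for $P$-almost every non-blank record, where $0<\rho\le1$. The loss is $\mathcal L(P,w)=P[\operatorname{sign}(w^Tx)\ne y]$, with $\operatorname{sign}(0)=+1$.

Both losses are nonnegative and bounded. If $P$ is admissible, so is $P_q=qP+(1-q)\delta_\bot$, and

$$\mathcal L(P_q,w)=q\,\mathcal L(P,w).\tag{2}$$

### B. Representing the Cost of Accuracy

A *plan* is a random pair $(e,A)$, drawn independently of the data, in which $A$ is $e$-private. The length $N$ of $e$ may be random. The *loss* of a plan is $\sup_P\mathbb E\,\mathcal L(P,A(D))$ with $D\sim P^N$. Summing over ordered pairs, define

$$C(e)=\sum_{j\ne l}\min(e_j,e_l),\qquad W(\alpha)=\inf\{\mathbb E\,C(e):\ (e,A)\text{ has loss at most }\alpha\}.$$

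If $N_v$ is the number of entries of $e$ above $v$, then $C(e)=\int_0^\infty N_v(N_v-1)\,dv$. This quadratic form is natural because buying twice as many records also doubles the price of each.

A set $S$ of positions is *$K$-light* if $\sum_{j\in S}\min(e_j,1)\le K$. Let $C_K(e)$ be the smallest value of $C$ obtainable by deleting a $K$-light set.

**Lemma II.2 (dilution).** *Take a plan $(e,A)$ with loss at most $\alpha$, a $K$-light set $S$ depending on it, and $q\in(0,1]$ with $qK<1$. Put blanks in $S$. In every other position, independently, put a sample from $P$ with probability $q$ and a blank otherwise. On this input, $\mathbb E\,\mathcal L(P,A)\le\alpha/(q(1-qK))$. Consequently,*

$$W\!\left(\frac{\alpha}{q(1-qK)}\right)\le q^2\,\mathbb E\,C_K(e).\tag{3}$$

**Proposition II.3.** *As $\alpha\downarrow0$, the quantity $\alpha^2W(\alpha)$ increases to a limit $\omega\in(0,\infty)$. For each fixed $K$, uniformly over plans with loss at most $\alpha$,*

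$$\mathbb E\,C_K(e)\ge(\omega-o(1))/\alpha^2.\tag{4}$$

Thus, giving a plan any light set for free does not reduce its leading cost. Both of our main bounds rely on this fact.

## III. Mechanism Design Problem

We use the market of [1, Secs. IV–V], which has the following components.

- Seller $i$ holds a record drawn from $P$ and a sensitivity $c_i$ drawn from a distribution $F$. All draws are independent. Sellers can misreport $c_i$ but cannot alter their records.
- From the reports and public randomness, the buyer chooses guarantees $\epsilon_i$, payments $t_i$ and an $\epsilon$-private learner. These choices do not depend on the records.
- Seller $i$ has utility $t_i-c_i\epsilon_i$. A mechanism is *truthful* if honest reporting maximizes each seller's expected utility and makes it nonnegative, for every value of $c_i$, when the others are honest.
- In an *online* mechanism, $(\epsilon_i,t_i)$ depends only on the first $i$ reports and the randomness. The market closes without warning after $T$ sellers, where $\xi m\le T\le m$. The buyer then releases one model.

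**Assumption III.1.** *$F$ has a density $f$ on a bounded interval $[0,\bar c]$. The density is continuous at $0$, and $f_0=f(0)>0$.*

We do not assume that the virtual cost $\psi(c)=c+F(c)/f(c)$ is monotone.

### A. Buyer's Objective

At horizon $T$, write $\mathrm{Loss}_T=\sup_P\mathbb E\,\mathcal L(P,\hat w)$ and $\mathrm{Pay}_T=\sum_{i\le T}\mathbb E\,t_i$. We use two benchmarks. Each is an infimum over all truthful offline mechanisms that know $T$ and $F$:

$$\alpha^*(T,B)=\inf\{\mathrm{Loss}_T:\mathrm{Pay}_T\le B\},\qquad \mathcal J^*(T)=\inf\{\mathrm{Loss}_T+\gamma\,\mathrm{Pay}_T\}.$$

The second is the objective of [1], taken in the worst case over $P$.

### B. The Lower Bound

**Theorem III.2 (square-root law).** *For all $B,\delta>0$ there is $\alpha_0>0$ with the following property. Every truthful mechanism, with any number $T$ of sellers, that has $\mathrm{Loss}_T\le\alpha\le\alpha_0$ and $\mathrm{Pay}_T\le B$ satisfies*

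$$\alpha\sum_{i\le T}\sqrt{\mathbb E\,t_i}\ \ge\ (1-\delta)\sqrt{\omega/f_0}.$$

The theorem allows each guarantee to depend on all the reports. It shows that spending unevenly across sellers is wasteful. A buyer who does not know the horizon must accept some of this waste to protect against an early close.

## IV. Solving the Online Problem

The idea is to take a nearly optimal plan for a much smaller loss than we need, and to fill only a small random fraction of its positions. By Lemma II.2, a partly filled plan is useful whenever the market closes. We first trim the plan so that it fits the market.

**Lemma IV.1.** *Let $a=a_m\to0$ with $a^{-2}=O(m)$. There are integers $J$ with $J/m\to0$ and $J/\sqrt m\to\infty$, and plans with guarantees $e_0\ge e_1\ge\cdots$ on at least $J+1$ positions, such that:*

1. *the loss is at most $(1+o(1))a$;*
2. *the set $\{0\}\cup\{j:j>J\}$ is always $2$-light;*
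3. *$\mathbb E\,C(e)\le(\omega+o(1))/a^2$ and $\mathbb E\sum_{j\ge1}e_j=o(a^{-2})$.*

A *schedule* is a piecewise continuous function $g$ on $[0,1]$ that is bounded away from $0$ and $\infty$. It sets the rate of purchase. We write $k(s)=\int_0^sg$.

> **Algorithm 1: Online Acquisition by Relative Ranks**
>
> **Given:** $m$, an accuracy scale $\alpha$, a schedule $g$, and a small $\eta>0$.
>
> **Step 1 (plan).** Draw $(e,A)$ from Lemma IV.1 with $a=\eta\alpha$. Call positions $1,\dots,J$ *slots*. Buy nothing from sellers $i\le\eta m$.
>
> **Step 2 (guarantees).** For $i>\eta m$, let $r_i=\eta g(i/m)/m$ and $R_i=1+|\{l<i:c_l<c_i\}|$. Draw $V_i$ uniformly from $(0,1)$, and set $U_i=(R_i-V_i)/i$ and $j=\lceil U_i/r_i\rceil$. If $j\le J$, assign seller $i$ to slot $j$ and set $\epsilon_i=e_j$. Otherwise set $\epsilon_i=0$.
>
> **Step 3 (payments).** Viewing $\epsilon_i$ as a function of the seller's report, pay $t_i=c_i\epsilon_i(c_i)+\int_{c_i}^\infty\epsilon_i(z)\,dz$.
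>
> **Step 4 (closing at $T$).** Let $\Lambda=\sum_{\eta m<i\le T}r_i$ and $q=(1-\eta)(1-\exp(-\Lambda))$. Draw $X\sim\mathrm{Bin}(J,q)$. If at least $X$ slots are occupied, choose $X$ of them uniformly and fill each with the record of its first seller. Put blanks in all unfilled positions and run $A$.

### A. Performance Analysis

**Theorem IV.2.** *Fix a schedule $g$, $\xi\in(0,1]$ and $\delta>0$, and let $\eta$ be small enough in terms of these. Let $\alpha=\alpha_m\to0$ with $\alpha^{-2}=O(m)$. For all large $m$, Algorithm 1 honors its privacy guarantees, is dominant-strategy truthful, and is ex-post individually rational. For every horizon $T=sm\in[\xi m,m]$,*

$$\mathrm{Loss}_T\le(1+\delta)\frac{\alpha}{k(s)},\qquad \mathrm{Pay}_T\le(1+\delta)\frac{\omega}{f_0m\alpha^2}\int_0^sg^2.\tag{5}$$

### B. Discussion

- Algorithm 1 never uses $F$.
- We do not compute $\omega$, and the nearly optimal plan is not explicit. Using the explicit learners of Section VII-B instead gives (5) with a larger constant in place of $\omega$.
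- Theorems III.2 and IV.2 hold for any learning problem with a bounded nonnegative loss that satisfies (2) and has $0<\omega<\infty$.

## V. Competitive Ratios for an Unknown Number of Sellers

Taking infima over truthful online mechanisms, define

$$R^{\rm bud}_m(\xi)=\inf_{\mathrm{Pay}_m\le B}\ \max_{\xi m\le T\le m}\frac{\mathrm{Loss}_T}{\alpha^*(T,B)},\qquad R^{\rm obj}_m(\xi)=\inf\ \max_{\xi m\le T\le m}\frac{\mathrm{Loss}_T+\gamma\,\mathrm{Pay}_T}{\mathcal J^*(T)}.$$

**Theorem V.1.** *Fix $\xi\in(0,1]$ and $B,\gamma>0$.*

*(a) As $T\to\infty$,*

$$\alpha^*(T,B)\sim\sqrt{\frac{\omega}{f_0BT}},\qquad \mathcal J^*(T)\sim\frac32\left(\frac{2\gamma\omega}{f_0T}\right)^{1/3}.$$

*(b) As $m\to\infty$, $R^{\rm bud}_m(\xi)\to\sqrt{1+\frac14\ln(1/\xi)}$.*

*(c) As $m\to\infty$, $R^{\rm obj}_m(\xi)$ converges to*

$$R(\xi)=\inf_{0\le g\in L^2[0,1]}\ \max_{\xi\le s\le1}\ \frac{s^{1/3}}3\left(\frac2{k(s)}+\int_0^sg^2\right).\tag{6}$$

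*Mechanisms that are not given $F$ come arbitrarily close to this limit. Moreover,*

$$1\le R(\xi)\le\left(\frac{4\xi^{-1/3}-1}{3}\right)^{1/3},\qquad R(\xi)\sim\left(\frac{16}{81}\right)^{1/3}\xi^{-1/9}\quad\text{as }\xi\to0.$$

*(d) If all sellers have the same expected payment, the two ratios are asymptotically at least $\xi^{-1/2}$ and $(4/27)^{1/3}\xi^{-4/9}$, respectively.*

The limits in (b) and (c) do not depend on $n$, $\beta$, $\rho$, $F$, $B$ or $\gamma$. Part (d) applies to the fixed menu of [1, Alg. 3], however it is tuned and whichever private learner follows it. The table evaluates the formulas.

| $\xi$ | Budget, optimal | Budget, fixed menu | Objective, optimal | Objective, fixed menu |
|---|---|---|---|---|
| $10^{-1}$ | $1.26$ | $\ge3.16$ | $\le1.37$ | $\ge1.47$ |
| $10^{-2}$ | $1.47$ | $\ge10$ | $\le1.81$ | $\ge4.09$ |
| $10^{-3}$ | $1.65$ | $\ge31.6$ | $\le2.36$ | $\ge11.3$ |

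**Remark V.2 (no bound on the horizon).** Suppose a mechanism runs forever with total expected payment $B<\infty$. Hardy's inequality [16] gives $\sum_T\big(\frac1T\sum_{i\le T}\sqrt{\mathbb E t_i}\big)^2\le4B$. Theorem III.2 then forces $\sum_T(T\cdot\mathrm{Loss}_T)^{-2}<\infty$. Hence even $\mathrm{Loss}_T=O(\sqrt{\ln T/T})$ is impossible, although $O(T^{-1/2})$ is achievable at any known horizon.

**Remark V.3 (no blanks).** The separability assumption of [1] excludes blanks. For $n\ge2$ and $\rho\le1/\sqrt2$, our results hold for that smaller class up to constant factors. The upper bounds apply directly. For the lower bounds, embed problem (S) with dimension and margin $1$: take orthonormal $u,u'$, send $\bot$ to $(u',+1)$, and send every other $(x,y)$ to $(xu,y)$.

## VI. Conclusion

In a large privacy market, the best attainable inverse loss is additive in the square roots of the expected payments. It follows that sequential arrival and an unknown prior are asymptotically free, while an unknown market size has an exactly determined price.

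Our limits keep the learning problem fixed, and budgets hold in expectation. Natural next questions are to compute $\omega$, to treat misclassification with noisy labels, and to allow offers that depend on records already purchased.

## VII. Omitted Proofs

### A. Lemma II.2

Fix a realization of the plan and any set $S$. Generate $D\sim P_q^N$ from independent Bernoulli$(q)$ indicators $I_j$: position $j$ holds a sample from $P$ if $I_j=1$, and a blank otherwise. Let $D^\circ$ be $D$ with blanks in $S$.

By privacy, the law of $A(D)$ is at least $\exp(-\sum_{j\in S}I_je_j)$ times the law of $A(D^\circ)$. This factor is independent of $D^\circ$ and has mean $\prod_{j\in S}\big(1-q(1-\exp(-e_j))\big)$. Therefore

$$\mathbb E\,\mathcal L(P,A(D))\ge\Big(1-q\sum_{j\in S}\min(e_j,1)\Big)_+\,\mathbb E\,\mathcal L(P,A(D^\circ)).\tag{7}$$

Averaged over the plan, the left side is at most $\alpha/q$ by (2). This proves the first claim.

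Now choose $S$ to attain $C_K(e)$, and regard the indicators as part of the plan. This gives a new plan with guarantees $(e_j:j\notin S,\ I_j=1)$. Each pair of positions outside $S$ survives with probability $q^2$, which gives (3). ∎

### B. Proposition II.3

With $K=0$, (3) gives $(\alpha/q)^2W(\alpha/q)\le\alpha^2W(\alpha)$. Hence the monotone limit $\omega\in[0,\infty]$ exists. For general $K$, take $q=\sqrt\alpha$ and $\tilde\alpha=\sqrt\alpha/(1-K\sqrt\alpha)$. Then (3) gives

$$\alpha^2\,\mathbb E\,C_K(e)\ge(1-K\sqrt\alpha)^2\,\tilde\alpha^2W(\tilde\alpha)\to\omega.$$

It remains to show that $0<\omega<\infty$.

*Positivity.* Let $P^\pm$ be the point masses at $(u,\pm1)$, for a unit vector $u$. Every $w$ satisfies $\mathcal L(P^+,w)+\mathcal L(P^-,w)\ge h$, where $h=1$ for (S) and $h=\ln2-\ln(1+\exp(-\beta))$ for (L).

Apply (7) to $P^+$ and $P^-$, with $S$ the set of all positions and $q=4\alpha/h$. The input $D^\circ$ is the same in both cases. Adding and averaging over the plan gives

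$$2\alpha/q\ge h\Big(1-q\,\mathbb E\sum_j\min(e_j,1)\Big),$$

so $\mathbb E\sum_j\min(e_j,1)\ge h/(8\alpha)$. By Cauchy–Schwarz, $\sum_j\min(e_j,1)=\int_0^1N_v\,dv\le1+\sqrt{C(e)}$. Jensen's inequality now gives $\omega\ge h^2/64$.

*Finiteness.* It suffices to find a learner on $N$ records with all guarantees equal to $1$ and loss $O(1/N)$. Then $W(\alpha)=O(\alpha^{-2})$.

For (S), let $\mathcal H$ be a finite $(\rho/2)$-net of the unit sphere. Sample $w\in\mathcal H$ with probability proportional to $\exp(-\frac12\#\text{training errors})$. This is $1$-private. Some member of $\mathcal H$ almost surely makes no errors, so the normalizer is at least $1$. A member with error rate $p$ is therefore selected with probability at most

$$\big(1-(1-\exp(-\tfrac12))p\big)^N\le\exp(-Np/3).$$

Since $p\exp(-Np/3)\le3/N$, the loss is at most $3|\mathcal H|/N$.

For (L), let $\phi(z)=\ln(1+\exp(-z))$, $\ell_i(w)=\phi(y_iw^Tx_i)$, $\lambda=1/(2\beta)$ and $\kappa=\min_{|z|\le\beta}\phi''(z)>0$. Sample $w$ from the ball with density proportional to $\exp(-\frac12\|w\|^2-\lambda\sum_i\ell_i(w))$. All the $\ell_i$ take values in one interval of length $\beta$, so this is $1$-private.

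We use two facts about a density $\pi\propto\exp(-\Phi)$ on a convex body in $\mathbb R^n$, with $\Phi$ convex.

- If $\nabla^2\Phi\succeq H\succ0$, then $\operatorname{Var}_\pi\ell\le\mathbb E_\pi[\nabla\ell^TH^{-1}\nabla\ell]$ for smooth $\ell$. This is the Brascamp–Lieb inequality [14].
- $\mathbb E_\pi\Phi\le\min\Phi+n$ (cf. [15]). Indeed, let $Z(t)=\int\exp(-t(\Phi-\min\Phi))$. Shrinking the body toward the minimizer gives $Z(t)\ge t^{-n}Z(1)$ for $t\ge1$. Differentiating at $t=1$ gives the claim.

Draw $N+1$ records, and let $\pi$ be the learner's density on all of them. Let $\pi_{i,t}$ be the density in which $\ell_i$ has weight $t\in[0,1]$. By symmetry, the learner's expected logistic risk on $N$ records is $\frac1{N+1}\mathbb E\sum_i\mathbb E_{\pi_{i,0}}\ell_i$.

Put $H=I+\lambda\kappa\sum_jx_jx_j^T$ and $H_i=H-\lambda\kappa x_ix_i^T$. Then $H\preceq(1+\lambda\kappa)H_i$. Since $|\phi'|\le1$, the first fact gives

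$$-\frac{d}{dt}\mathbb E_{\pi_{i,t}}\ell_i=\lambda\operatorname{Var}_{\pi_{i,t}}\ell_i\le\lambda\,x_i^TH_i^{-1}x_i\le\lambda(1+\lambda\kappa)\,x_i^TH^{-1}x_i.$$

Also $\sum_ix_i^TH^{-1}x_i\le n/(\lambda\kappa)$. Integrate over $t$, sum over $i$, and use the second fact. For the population minimizer $w^*$, this yields

$$\sum_i\mathbb E_{\pi_{i,0}}\ell_i\le\sum_i\ell_i(w^*)+\frac{n+\beta^2/2}{\lambda}+\frac{n(1+\lambda\kappa)}{\kappa}.$$

Taking expectations shows that the loss is $O(1/N)$. ∎

### C. Theorem III.2

Fix $\eta\in(0,1/4)$. By Assumption III.1, there is $c_0>0$ such that on $[0,c_0]$ we have $f>0$ and $2F\le(1+\eta)f_0\psi$.

Let $\bar\epsilon_i(c)=\mathbb E[\epsilon_i\mid c_i=c]$. By the envelope formula [12] and individual rationality, a seller of type $c\le c_0$ has expected utility at least $\int_c^{c_0}\bar\epsilon_i$. Every other type has nonnegative expected utility. Averaging over $c$ gives

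$$\mathbb E\,t_i\ge\mathbb E[\psi(c_i)\epsilon_i;\,c_i\le c_0]+c_0\,\mathbb E[\epsilon_i;\,c_i>c_0].\tag{8}$$

Let $g_i=\sqrt{\mathbb E\,t_i}$ and $G=\sum_ig_i$. Sellers with $g_i=0$ have $\epsilon_i=0$ almost surely and can be discarded. Give each remaining seller the score

$$Z_i=G\,F(c_i)/g_i.$$

The scores are independent, and the expected number of scores at most $v$ is at most $\sum_ivg_i/G=v$. By the Chernoff bound, the $j$-th smallest score is at most $j/(1+\eta)$ with probability at most $\exp(-\eta^2j/4)$.

Choose an integer $K\ge B/(c_0\eta)$ with $\sum_{j>K}\exp(-\eta^2j/4)\le\eta$. This choice does not depend on the mechanism. Let $\mathcal E$ be the event that

- for every $j>K$, the $j$-th smallest score exceeds $j/(1+\eta)$, and
- $\sum_{i:c_i>c_0}\epsilon_i\le K$.

By (8) and Markov's inequality, $\mathbb P(\mathcal E)\ge1-2\eta$.

On $\mathcal E$, the $K$ lowest-scoring sellers together with those having $c_i>c_0$ form a $2K$-light set. Delete it. For each remaining pair, bound the minimum of the two guarantees by the guarantee of the higher-scoring member. A remaining seller $i$ has at most $(1+\eta)Z_i$ sellers of lower score. Hence, on $\mathcal E$,

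$$C_{2K}(\epsilon)\le2(1+\eta)\sum_{i:c_i\le c_0}Z_i\epsilon_i.$$

By (8), $\mathbb E[2F(c_i)\epsilon_i;\,c_i\le c_0]\le(1+\eta)f_0g_i^2$. It follows that

$$\mathbb E[C_{2K}(\epsilon);\,\mathcal E]\le(1+\eta)^2f_0\,G^2.$$

The event $\mathcal E$ is independent of the records. Conditioned on it, the mechanism is a plan with loss at most $\alpha/(1-2\eta)$. For small $\alpha$, (4) therefore gives

$$\frac{\alpha^2}{(1-2\eta)^2}\cdot\frac{(1+\eta)^2f_0G^2}{1-2\eta}\ge(1-\eta)\,\omega.$$

Taking $\eta$ small in terms of $\delta$ completes the proof. ∎

### D. Lemma IV.1

Take a plan with loss at most $a$ and $\mathbb E\,C\le W(a)+1\le\omega/a^2+1$, and sort its guarantees. By (4),

$$\Delta:=\mathbb E[C(e)-C_2(e)]=o(a^{-2})=o(m).$$

Deleting position $0$ lowers $C$ by $2\sum_{j\ge1}e_j$. Hence $\mathbb E\sum_{j\ge1}e_j\le\Delta$.

Let $J=\lceil\sqrt{m(\Delta+\ln m)}\rceil$, and pad the plan with ignored positions of guarantee zero if necessary. Suppose that $\sum_{j>J}\min(e_j,1)>1$. The shortest initial run of these positions whose sum exceeds $1$ is $2$-light. Deleting it removes its pairs with positions $1,\dots,J$, which lowers $C$ by at least $2J$. This case thus has probability at most $\Delta/(2J)\to0$.

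Condition the plan on the complementary event. This ensures property 2 and multiplies the loss and both expectations by at most $1+o(1)$. ∎

### E. Theorem IV.2

We take $\eta<\xi/2$ small enough that $q<1/4$. Constants in $O(\eta)$ depend only on $g$ and $\xi$. Note that $J\max_ir_i\to0$.

*Privacy and incentives.* Fix the reports and all randomness outside $A$. A seller's record enters at most one position of $A$, and the guarantee of that position equals hers. So privacy holds. Her guarantee is nonincreasing in her report. For large $m$ it vanishes when her report exceeds all earlier ones. Step 3 is therefore Myerson's payment rule, which is dominant-strategy truthful and ex-post individually rational.

*Loss.* By Rényi's theorem [13], the relative ranks $R_i$ of an i.i.d. continuous sequence are independent, with $R_i$ uniform on $\{1,\dots,i\}$. Hence the $U_i$ are i.i.d. uniform on $(0,1)$. So the sellers choose slots independently, and seller $i$ lands in each slot with probability $r_i$.

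Let $Y$ be the number of occupied slots. Then $\mathbb EY\ge J(1-\exp(-\Lambda))$. Two given slots are both empty with probability $\prod_i(1-2r_i)\le\prod_i(1-r_i)^2$, so $\operatorname{Var}Y\le J$. Uniformly in $T$,

$$\Lambda=\eta\Big(\int_\eta^sg+o(1)\Big),$$

which is bounded away from zero. Thus $\mathbb E[Y-X]=\Omega(J)$. Chebyshev's inequality gives $\mathbb P(X>Y)=O(1/J)=o(\alpha)$.

Given $X$ and $Y$ with $X\le Y$, the filled slots form a uniform $X$-subset of $\{1,\dots,J\}$, by symmetry. A uniform subset of size $\mathrm{Bin}(J,q)$ contains each slot independently with probability $q$. So, outside the event $X>Y$, the input of $A$ can be coupled to equal the input in Lemma II.2 with $S=\{0\}\cup\{j>J\}$. Since the loss is bounded,

$$\mathrm{Loss}_T\le\frac{(1+o(1))\,\eta\alpha}{q(1-2q)}+o(\alpha)=(1+O(\eta)+o(1))\frac{\alpha}{k(s)}.$$

*Payments.* Fix the plan, a seller $i>\eta m$, and a level $v\ge0$. Let $n_v$ be the number of slots $j$ with $e_j>v$, and put

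$$b=\lfloor i\,n_vr_i+V_i\rfloor.$$

For large $m$ we have $b<i$. Then $\epsilon_i>v$ exactly when $b\ge1$ and $c_i\le c_{(b)}$, where $c_{(b)}$ is the $b$-th smallest earlier report. The payment is the integral over $v$ of $c_{(b)}\mathbb 1\{\epsilon_i>v\}$. Given $b\ge1$, level $v$ therefore contributes $\mathbb E[c_{(b)}Q]$, where $Q=F(c_{(b)})\sim\mathrm{Beta}(b,i-b)$. The moments of $Q$ are

$$\mathbb EQ^2=\frac{b(b+1)}{i(i+1)},\qquad \mathbb EQ^3=\frac{b+2}{i+2}\,\mathbb EQ^2=o(1)\,\mathbb EQ^2,$$

where the last step is uniform because $b\le iJr_i+1$.

By Assumption III.1, there is a constant $M$ such that $c\le(1+\eta)F(c)/f_0+MF(c)^2$ on $[0,\bar c]$. So level $v$ contributes at most $(1+\eta+o(1))\,b(b+1)/(f_0i^2)$.

The integer $b$ is a randomized rounding of $z=i\,n_vr_i$. It has mean $z$ and variance at most $z$, so $\mathbb E\,b(b+1)\le z^2+2z$. Moreover, $\int n_v^2\,dv\le C(e)$ and $\int n_v\,dv\le\sum_{j\ge1}e_j$. Using Lemma IV.1 and $i>\eta m$, we obtain

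$$\mathbb E\,t_i\le\frac{1+\eta+o(1)}{f_0}\Big(r_i^2\,\mathbb E\,C(e)+\frac{2r_i}{i}\,\mathbb E\sum_{j\ge1}e_j\Big)\le(1+\eta+o(1))\frac{\omega\,g(i/m)^2}{f_0m^2\alpha^2}.$$

Summing over $i\le T$ gives (5). ∎

### F. Theorem V.1

*Reduction to schedules.* We use the scales

$$\alpha=\sqrt{\frac{\omega}{f_0Bm}}\ \ \text{(budget)},\qquad \alpha=\Big(\frac{2\gamma\omega}{f_0m}\Big)^{1/3}\ \ \text{(objective)}.$$

Up to the factor $1+\delta$, (5) then gives payments $B\int_0^sg^2$ in the first case. In the second case it gives the objective $\frac\alpha2\big(2/k(s)+\int_0^sg^2\big)$.

Conversely, take any sequence of truthful mechanisms and define

$$g(u)=m\alpha\sqrt{f_0\,\mathbb E\,t_i/\omega}\qquad\text{for }\tfrac{i-1}m<u\le\tfrac im.$$

We may assume that the losses are $O(\alpha)$ at the horizons considered and that $\|g\|_2=O(1)$. Otherwise the mechanisms break the budget or are worse than Algorithm 1 by an unbounded factor.

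For $s\in[\xi,1]$, let $T=\lceil sm\rceil$. Theorem III.2 gives $\mathrm{Loss}_T\ge(1-o(1))\alpha/k(T/m)$, so $k(T/m)$ is bounded away from zero. By Cauchy–Schwarz, $k(T/m)-k(s)\le\|g\|_2/\sqrt m$. Hence, uniformly in $s$,

$$\mathrm{Loss}_T\ge(1-o(1))\frac\alpha{k(s)},\qquad \mathrm{Pay}_T\ge\frac{\omega}{f_0m\alpha^2}\int_0^sg^2.\tag{9}$$

These bounds match (5).

*Part (a).* Take $\xi=1$, in which case (9) also covers offline mechanisms. We have $\int_0^1g^2\ge k(1)^2$, with equality for constant $g$. So the best loss under the budget is $(1+o(1))\alpha$. Since $\min_{k>0}(2/k+k^2)=3$, the best objective is $(1+o(1))\,3\alpha/2$.

*An extremal inequality.* For $0<r<1$, let $\varphi_r(s)=\min(s\xi^{r-1},s^r)$ and $E_r=\int_0^1(\varphi_r')^2$. Direct integration gives

$$E_{1/2}=1+\tfrac14\ln(1/\xi),\qquad E_{1/3}=(4\xi^{-1/3}-1)/3.$$

We claim that

$$k(s)\ge a s^r\text{ on }[\xi,1]\quad\Longrightarrow\quad\int_0^1g^2\ge a^2E_r.\tag{10}$$

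Indeed, $\varphi_r'$ is positive, nonincreasing, and constant on $[0,\xi)$. So $\varphi_r'(u)=\nu([u,1])$ almost everywhere, for a measure $\nu$ on $[\xi,1]$. Then

$$\int_0^1 g\,\varphi_r'=\int k\,d\nu\ge a\int\varphi_r\,d\nu=aE_r,$$

and Cauchy–Schwarz gives (10).

*Part (b).* By (9) and (a), a mechanism with ratio $R$ has $\int_0^1g^2\le1$ and $k(s)\ge(1-o(1))\sqrt s/R$ on $[\xi,1]$. By (10), $R^2\ge(1-o(1))E_{1/2}$. Conversely, the schedule $g=\varphi_{1/2}'/\sqrt{(1+\delta)E_{1/2}}$ meets the budget. Its asymptotic ratio is at most $(1+\delta)^{3/2}\sqrt{E_{1/2}}$.

*Part (c).* The functional in (6) is continuous in $L^2$ wherever $k(\xi)>0$, so restricting it to schedules does not change the infimum. The limit now follows from (5), (9) and (a). Since $\int_0^sg^2\ge k(s)^2/s$, we have $R(\xi)\ge1$.

Write $E=E_{1/3}$. The choice $k=a\varphi_{1/3}$ has value at most $(2/a+a^2E)/3$. At $a=E^{-1/3}$ this equals $E^{1/3}$, which is the stated upper bound.

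If $g$ has value $R$, then $k(s)\ge2s^{1/3}/(3R)$ on $[\xi,1]$ and $\int_0^1g^2\le3R$. By (10),

$$R\ge R_0:=(4E/27)^{1/3}\sim(16/81)^{1/3}\xi^{-1/9}.$$

To match this as $\xi\to0$, take $k(s)=\frac{2}{3R_0}\varphi_{1/3}(s)+s$. Then $\int_0^1g^2\le(\sqrt{3R_0}+1)^2$. We bound the two terms of (6) on two ranges.

- For $s\le1/R_0$, they are at most $R_0$ and $O(R_0^{2/3})$.
- For $s>1/R_0$, they are at most $R_0^{2/3}$ and $(1+o(1))R_0$.

Hence $R(\xi)\sim R_0$.

Finally, $F$ is used only through $f_0$ in the choice of $\alpha$. Set aside the first $\lceil m^{2/3}\rceil$ sellers and buy nothing from them. Let $\hat f$ be $m^{1/3}$ times the fraction of their reports below $m^{-1/3}$, clipped to $[1/\ln m,\ln m]$. By Chebyshev's inequality, $\hat f$ lies within any fixed distance of $f_0$ with probability $1-O(m^{-1/3})$. So $\mathbb E\max(\hat f/f_0,\,f_0/\hat f)\to1$.

Run Algorithm 1 on the remaining sellers, with $\hat f$ in place of $f_0$. Apply Theorem IV.2 with $\xi/2$ in place of $\xi$, which absorbs the $o(m)$ shift in the horizon. That theorem holds along every admissible sequence $\alpha_m$, and hence uniformly over the clipped range. Using $\hat f$ multiplies the bound on the objective by at most $\max(\hat f/f_0,\,f_0/\hat f)$, so the limiting bound is unchanged.

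*Part (d).* Here the function $g$ in (9) is a constant $a$. The budget forces $a\le1$, so the ratio at $s=\xi$ is asymptotically at least $\xi^{-1/2}$. For the objective, the horizons $s=\xi$ and $s=1$ give an asymptotic ratio of at least

$$\max\Big(\frac{2\xi^{-2/3}}{3a},\ \frac{a^2}{3}\Big)\ge\Big(\frac4{27}\Big)^{1/3}\xi^{-4/9}.\qquad\blacksquare$$
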